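# Size-Independent Learning of Near-Optimal Distributed LQR Gains Is Possible Exactly on Hyperfinite Sensing Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jing, Bai, George, Chakrabortty and Sharma learn a distributed linear quadratic regulator (LQR) for dynamically decoupled agents by exchanging local costs over a learning graph. Their method reaches a stationary point of unknown quality, and its learning graph is complete whenever the sensing graph is strongly connected. We determine when a sparse learning graph can deliver a near-optimal gain. Consider controllable agents with uncorrelated initial states, on a family of sensing graphs of bounded degree. We prove that the best uniformly stable distributed gain can be matched within every factor $1+\epsilon$, with a learning degree and a learning time independent of the network size, if and only if the family is hyperfinite. Neither the cost graph nor the direction of the sensing edges enters this criterion. For sensing graphs of at most cubic growth, which include formations in the plane and in space, the guarantee holds against the true global optimum, with no assumption on its stability margin. The algorithm is zeroth-order, and its output is always stabilizing.

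## I. Introduction

Policy search solves the unstructured LQR problem globally [2]. Once the gain must follow a prescribed sensing graph, the stabilizing set can have exponentially many components [3]. Learning algorithms then usually guarantee only stationarity [1], [4], unless special structure such as quadratic invariance is present [5].

Jing et al. [1] study agents with decoupled, unknown dynamics and a coupled cost. They aim for a learning method whose burden on each agent stays fixed as the network grows. For this purpose they introduce a *learning graph*, in which each agent hears from all agents it can influence through the sensing graph, and from their neighbors in the cost graph. They point out two limitations. A strongly connected sensing graph makes the learning graph complete, and the suboptimality of the learned gain cannot be estimated.

This paper asks on which sensing graphs both limitations can be removed. The answer is *hyperfiniteness*: deleting an arbitrarily small number of edges per agent must leave components of bounded size. We prove three results.

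(i). On a hyperfinite family, such as planar graphs of bounded degree, a zeroth-order algorithm matches the best uniformly stable distributed gain within a factor $1+\epsilon$. Its learning degree and sample complexity do not depend on the number $N$ of agents (Theorem 1(i)).

(ii). If balls of radius $r$ contain $O(r^3)$ agents, the same algorithm matches the global optimum over *all* stabilizing distributed gains (Theorem 1(ii)). The optimal gain may have entries that grow with $N$ and a stability margin that vanishes with $N$.

(iii). On every bounded-degree family that is not hyperfinite, no algorithm has the guarantee in (i), whichever learning graph of bounded degree it chooses (Theorem 2).

These results relate to earlier work in the following ways.

(i). The sample bounds in [1], [4] grow with the network and concern stationary points. Syed and Bai [6] use the coupling graphs to reduce the sample complexity of cooperative LQR. Olsson et al. [7] truncate Q-functions, as Qu et al. [8] do for finite state spaces, and leave convergence open. We know of no earlier size-independent global guarantee for a static gain with a prescribed sparsity pattern.

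(ii). Near-optimal distributed controllers are obtained in [9]–[11] by increasing the controller's range with the required accuracy. Liu, Jing and Wang [12] enlarge the policy class by letting agents use each other's inputs. Here the sensing graph and the policy class stay fixed.

(iii). The closest lower bounds are those of Langbort and Delvenne [13] and Farokhi et al. [14], who bound competitive ratios for coupled plants under limited model information. Theorem 2 concerns decoupled plants and covers all learning graphs of bounded degree at once.

(iv). Optimizing separately on the pieces of a hyperfinite graph is classical [15]–[17]. That method needs each deleted edge to have a bounded effect, whereas in LQR one deletion can make the cost infinite. Propositions 1 and 2 overcome this obstacle. They start from a scaling in Brunovský coordinates, a device used for unstructured stabilizing sets by Bu et al. [20], and let the scale vary slowly over the network.

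(v). Hutchcroft, Rospuskova and Tamuz [18] show that nearly perfect local coordination requires hyperfiniteness; see also [19]. The idea of converting local agreement into a partition is theirs. Lemma 5 adapts it to hidden plant parameters and arbitrary learning graphs, and Lemma 4 supplies the link to LQR.

Section II states the problem, Section III gives the algorithm, and Section IV gives the converse. Section V concludes. Proofs are collected in Section VI.

**Notations.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $[X,F]=XF-FX$ and set $0^0=1$. The letter $C$ denotes a positive constant that may change between occurrences. In Section III and its proofs it depends only on the parameters $\beta,\Delta,M,\Gamma,d$ defined below. In Section IV and its proofs it depends only on $\Delta$. It never depends on $N$ or $\epsilon$.

## II. Multi-Agent LQR and Scalable Learning

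### A. Multi-Agent LQR

The agents $i\in\mathcal V=\{1,\dots,N\}$ obey
$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad x_i\in\mathbb R^{n_i}. \tag{1}$$
Let $A$ and $B$ be the corresponding block diagonal matrices. The *sensing graph* $\mathcal G_S=(\mathcal V,\mathcal E_S)$ is directed and has all self-loops. An edge $(j,i)$ means that $i$ senses $x_j$. The space $\mathbb K_d$ of distributed gains consists of the matrices whose $(i,j)$ block vanishes unless $(j,i)\in\mathcal E_S$. Under $u=-Kx$ the cost is
$$J(K)=\mathbb E\sum_{t\ge0}\big(x(t)^\top Qx(t)+u(t)^\top Ru(t)\big).$$
A discount factor can be absorbed into $A$ and $B$. The *cost graph*, formed by the nonzero blocks of $Q$, is arbitrary. Let $J^j(K)$ be the cost when all initial states except $x_j(0)$ are set to zero.

A *shift register* has coordinates of *levels* $0,1,\dots,l$. At each step level $0$ receives an input, and every other level receives the previous value of the level below it. Every controllable pair with $B_i$ of full column rank has a Brunovský form [21]. That is, there are variables
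$$\xi_i=\Omega_ix_i,\qquad v_i=G_iu_i+L_ix_i,$$
with $\Omega_i,G_i$ invertible, in which (1) is a direct sum of shift registers:
$$\xi_i(t+1)=S_i\xi_i(t)+E_iv_i(t).$$

**Assumption 1.** The problem is *$\beta$-regular* for some $\beta\ge2$, in the following sense.

- **A:** $n_i\le\beta$, the matrix $R$ is block diagonal, and the eigenvalues of $Q$ and $R$ lie in $[1/\beta,\beta]$.
- **B:** $\|x_i(0)\|^2\le\beta$ almost surely, and $\Sigma=\mathbb E[x(0)x(0)^\top]$ is block diagonal with $\Sigma\succeq I/\beta$.
- **C:** Each agent has a Brunovský form with $\|\Omega_i^{\pm1}\|,\|G_i^{\pm1}\|,\|L_i\|\le\beta$.
- **D:** A block diagonal gain $K^0$ with $J^j(K^0)\le\beta$ for all $j$ is known.

The matrices in C are used only in the analysis. A common $\beta$ exists for any finite set of controllable agent types with inputs of full column rank. It also exists for the heterogeneous double integrators of [1].

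Under Assumption 1, $J=\sum_jJ^j$, and $J(K)$ is finite exactly when $A-BK$ is Schur stable. Sublevel sets of $J$ are compact [22]. We use two benchmarks:
$$J^*=\min_{K\in\mathbb K_d}J(K),\qquad J_M^*=\inf_{K\in\mathbb K_M}J(K),$$
where
$$\mathbb K_M=\Big\{K\in\mathbb K_d:\sum_{t\ge0}\|(A-BK)^t\|\le M\Big\}$$
is the set of *uniformly stable* gains. Note that $N/\beta^2\le J^*\le\beta N$ and $J^*\le J_M^*$. The analysis in [1] takes place on a set where $\|(A-BK)^t\|\le C_0\kappa_0^t$. That set lies in $\mathbb K_M$ for $M=C_0/(1-\kappa_0)$.

### B. Learning Schemes and Hyperfinite Graphs

The pairs $(A_i,B_i)$ are unknown. All other problem data are public.

**Definition 1 (Learning Scheme).** A *$(\Delta_L,T)$-scheme* uses the public data and shared randomness to choose a learning graph $\mathcal G_L$ of in-degree at most $\Delta_L$. It then runs for $T$ steps. In each step every agent reads the states it senses, sends arbitrary messages along $\mathcal G_L$, and chooses an input. The system then advances by (1) or, at steps fixed in advance, restarts from a fresh initial state. Finally each agent outputs its own rows of a gain $K\in\mathbb K_d$.

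**Problem 1.** For which families of sensing graphs can a $(\Delta_L,T)$-scheme reach any prescribed relative accuracy, with $\Delta_L$ and $T$ independent of $N$?

Degrees and distances in $\mathcal G_S$ refer to its underlying undirected simple graph. All degrees are at most $\Delta$. For a partition $\mathcal P$ of $\mathcal V$ into *clusters*, let $\partial\mathcal P$ be the set of sensing edges joining different clusters. Unlike the clusters in [1], ours may contain adjacent agents.

**Definition 2 (Hyperfiniteness and Growth).** For a family $\mathscr F$ of sensing graphs, let $k_{\mathscr F}(\delta)$ be the least $k$ such that every member has a partition into clusters of at most $k$ agents with $|\partial\mathcal P|\le\delta N$. The family is *hyperfinite* if $k_{\mathscr F}(\delta)<\infty$ for all $\delta>0$. A graph has *growth $(\Gamma,d)$* if every ball of radius $r\ge1$ contains at most $\Gamma r^d$ agents.

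Planar graphs of bounded degree have $k_{\mathscr F}(\delta)=O(\delta^{-2})$ [15]. Expanders are not hyperfinite. Agents in $\mathbb R^d$ with a minimum separation and a bounded sensing radius give growth $(\Gamma,d)$.

## III. Distributed Learning on Hyperfinite Sensing Graphs

Let $\mathbb K_{\mathcal P}\subseteq\mathbb K_d$ be the set of gains that use no edge of $\partial\mathcal P$, and let $J^*_{\mathcal P}$ be the minimum of $J$ over this set. We first compare $J^*_{\mathcal P}$ with the benchmarks, and then learn it.

### A. Tapering a Distributed Gain

Erasing the unwanted blocks of a good gain can destroy stability. For example, the closed-loop matrix $\left(\begin{smallmatrix}2&2\\-2&-2\end{smallmatrix}\right)$ is nilpotent, while its diagonal part is unstable. We instead deform the gain gradually, so that agents on the cut use only their own states.

Omitting the index $i$ denotes the block diagonal matrix. In Brunovský coordinates, a stabilizing $K\in\mathbb K_d$ gives the closed-loop matrix
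$$F=\Omega(A-BK)\Omega^{-1}=S+EV,\qquad V=(L-GK)\Omega^{-1}.$$
Because of the self-loops, $K\mapsto V$ is a bijection of $\mathbb K_d$.

Given $\chi\in[0,1]^{\mathcal V}$, define diagonal matrices $X$ and $D$ as follows. At a coordinate of agent $i$ of level $l$, the entry of $X$ is $\chi_i$ and that of $D$ is $\chi_i^{\,l}$. The *tapered gain* $K(\chi)\in\mathbb K_d$ is the gain with closed-loop matrix
$$F_\chi=S+XEVD. \tag{2}$$
If $\chi_i=0$, agent $i$ uses only its own state. When $\chi$ is a constant $c$, we write $K(c)$ and $F_c$.

**Lemma 1.** For all $c\in[0,1]$ and $j\in\mathcal V$,
$$J^j(K(c))\le\big(1+C(1-c)\big)J^j(K),\qquad J^j(K(0))\le C.$$

Since $K(1)=K$ and $K(0)$ does not depend on $K$, the set of stabilizing distributed gains is contractible. The disconnectedness found in [3] therefore cannot occur for these agents.

**Lemma 2.** Suppose that
$$\theta:=\sum_{t\ge1}\big\|[X,F^t]X^{t-1}\big\|\le\tfrac12 .$$
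Then $K(\chi)$ is stabilizing, and the following hold.

(i). $\sum_t\|F_\chi^t\|\le C\sum_t\|F^t\|$.

(ii). $J(K(\chi))^{1/2}\le\big(\sum_jJ^j(K(\chi_j))\big)^{1/2}+C\theta J(K)^{1/2}$.

Part (ii) says that the response to agent $j$'s initial state behaves as if the whole network were damped by the constant $\chi_j$.

### B. The Cost of Removing Sensing Edges

**Proposition 1.** For every sensing graph of degree at most $\Delta$ and every partition $\mathcal P$,
$$J^*_{\mathcal P}\le J_M^*+C|\partial\mathcal P|.$$

For the true optimizer we know only that its responses have bounded energy on average over the agents. Some regions may be extremely sensitive, and the taper must be almost constant there. Growth of order at most three leaves enough room to arrange this.

**Proposition 2.** Suppose $\mathcal G_S$ has growth $(\Gamma,d)$ with $d\le3$, and let $\epsilon\in(0,1/2]$. If $|\partial\mathcal P|\le\delta N$, then
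$$J^*_{\mathcal P}\le(1+C\epsilon)J^*,$$
where one can take $\delta=\epsilon^{C}$ if $d<3$, and $\delta=\exp(-C\epsilon^{-15/2})$ if $d=3$.

### C. A Distributed Zeroth-Order Algorithm

Because $\Sigma$ is block diagonal, every $K\in\mathbb K_{\mathcal P}$ satisfies
$$J(K)=\sum_{\mathcal C\in\mathcal P}J_{\mathcal C}(K_{\mathcal C}). \tag{3}$$
Here $J_{\mathcal C}=\sum_{j\in\mathcal C}J^j$ is the LQR cost of the isolated cluster, with the principal submatrices $Q_{\mathcal C},R_{\mathcal C},\Sigma_{\mathcal C}$. This holds for every cost graph.

Let the clusters have at most $k$ agents, and let $\mathcal G_L$ be the disjoint union of the complete graphs on the clusters. For sufficiently large constants $C_1$ and then $C_2$, set
$$h=\frac{\epsilon}{C_1k^2},\qquad T_J=\Big\lceil\frac{6\beta^5k}{\epsilon}\Big\rceil,\qquad n_s=\Big\lceil\frac{C_2k^3}{\epsilon^2}\log\frac{2k}{\epsilon}\Big\rceil .$$

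> **Algorithm 1: Cluster Search with a Stability Test.** All clusters $\mathcal C$ run simultaneously.
>
> 1. List all distributed gains on $\mathcal C$ with entries in $h\mathbb Z$ and $\|K_{\mathcal C}\|_F^2\le\beta^3k$.
> 2. For each candidate, run $n_s$ rollouts of length $T_J$. Record the average cluster cost $\hat J$ and the average $\hat\Sigma$ of $x_{\mathcal C}(0)x_{\mathcal C}(0)^\top$.
> 3. Accept the candidate if $\hat J\le3\beta|\mathcal C|$ and $\hat\Sigma\succeq I/(2\beta)$.
> 4. Output the first accepted candidate with the smallest $\hat J$. If none is accepted, output $K^0_{\mathcal C}$.

**Lemma 3.** For $\epsilon\in(0,1/2]$, Algorithm 1 takes at most $(Ck/\epsilon)^{Ck}$ steps. Its output $K$ is always stabilizing, and $\mathbb EJ(K)\le(1+C\epsilon)J^*_{\mathcal P}$.

### D. Global Performance Result

**Theorem 1.** Let $\mathscr F$ be a family of sensing graphs of degree at most $\Delta$, and let $\epsilon\in(0,1/2]$. In each case below, Algorithm 1 with a suitable partition and accuracy parameter is a $(k,T)$-scheme with $T\le(Ck/\epsilon)^{Ck}$. On every $\beta$-regular problem with $\mathcal G_S\in\mathscr F$, its output $K$ is stabilizing and satisfies the stated bound.

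(i). If $\mathscr F$ is hyperfinite and $M\ge1$, then $k=k_{\mathscr F}(\epsilon/C)$ gives
$$\mathbb EJ(K)\le(1+\epsilon)J_M^*.$$

(ii). If all members of $\mathscr F$ have growth $(\Gamma,d)$ with $d\le3$, then
$$\mathbb EJ(K)\le(1+\epsilon)J^*,$$
with $k\le\epsilon^{-C}$ for $d<3$, and $k\le\exp(C\epsilon^{-15/2})$ for $d=3$.

**Learning Graph.** On a planar graph of bounded degree, (i) needs learning degree $O(\epsilon^{-2})$. If the graph is connected and sensing is mutual, the learning graph of [1] has degree $N-1$.

**Sample Complexity.** The bound contains no factor depending on $N$, not even a logarithm, because step 3 certifies stability deterministically. It is exponential in $k$ because the search is exhaustive. Rejected candidates may be unstable during their finite rollouts.

**Remark 1.** If agents use their measured transitions, $T=O(\log(k/\epsilon))$ steps suffice in Theorem 1. Each agent performs one-step experiments with independent random signs as inputs. The vector $(x_i,u_i)$ has squared norm at most $2\beta$ and second moment at least $I/\beta$. It therefore leaves any given proper subspace with probability at least $1/(2\beta^2)$. After $O(\log(k/\epsilon))$ experiments, with probability at least $1-\epsilon$, all agents of a cluster know their models exactly. They then exchange them and minimize $J_{\mathcal C}$ offline; otherwise they output $K^0_{\mathcal C}$. This gives the cost bound of Lemma 3.

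## IV. Necessity of Hyperfiniteness

### A. A Hard Problem on an Arbitrary Sensing Graph

Fix any $\mathcal G_S$ of degree at most $\Delta$. We build a problem in which certain agents must store a signal for one step. Each can store it with either sign, and the cost rewards compatible choices.

The Chvátal–Lovász theorem [23] states that every loopless digraph has an independent set that each vertex can reach by a directed path of length at most two. Let $\mathcal W$ be such a set for $\mathcal G_S$ without its loops. Let $\pi(i)\in\mathcal W$ be a vertex so reached from $i$, with $\pi(p)=p$ on $\mathcal W$.

Define a simple graph $H$ on $\mathcal W$. Distinct $p,q$ form an edge $e$ if some sensing edge $(i,j)$ has $\{\pi(i),\pi(j)\}=\{p,q\}$. Fix one such sensing edge and put $o_e=i$. Using self-loops, choose directed walks of length exactly three from $o_e$ to $p$ and to $q$. The degrees $\deg(p)$ in $H$ are at most $\Delta_H=(\Delta+1)^3$. Each agent lies on at most $C$ of the chosen walks.

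**Dynamics.** We call scalar state coordinates *cells*. Each of the following cells has its own input, which becomes its next value:

- a cell $y_i$ at every agent $i$;
- a cell $z_e^0$ at $o_e$, for every edge $e$ of $H$;
- for each $p\in e$, cells $z^1_{pe},z^2_{pe},z^3_{pe}$ at the agents reached after one, two and three steps of the walk from $o_e$ to $p$, and a cell $z^4_{pe}$ at $p$;
- cells $b_p$ and $c_p$ at every $p\in\mathcal W$.

Each $z$-cell has an unactuated copy $\bar z$ at the same agent, with $\bar z(t+1)=z(t)$. The only exception is
$$\bar z^4_{pe}(t+1)=\sigma_{pe}\,z^4_{pe}(t),\qquad\sigma_{pe}\in\{\pm1\}.$$
The signs $\sigma_{pe}$ belong to the model of agent $p$ and are the only unknowns. We write $z^0_{pe}=z^0_e$ and $\bar z^0_{pe}=\bar z^0_e$.

**Cost.** Let $0<\eta\le1/(2\Delta_H)$, and put $\mu=\eta^6$ and $\nu=\eta^8$. Set $Q=Q_0+\nu I$ and $R=\nu I$, where $x^\top Q_0x$ is the sum of three nonnegative forms:
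$$
\begin{aligned}
q_1&=\sum_iy_i^2+\sum_e(z_e^0)^2+\sum_e\sum_{p\in e}\sum_{l=1}^4\big(z^l_{pe}-\bar z^{l-1}_{pe}\big)^2,\\
q_2&=\sum_p\deg(p)\Big(c_p-\sum_{e=\{p,q\}}\bar z^4_{qe}\Big)^2,\\
q_3&=\mu\Big(\sum_pb_p^2-2\eta\sum_{e=\{p,q\}}b_pb_q\Big).
\end{aligned}
$$
The inner sum in $q_2$ runs over the edges at $p$. It involves cells that $p$ cannot sense, since $\mathcal W$ is independent.

**Initial states.** The cells start as independent scaled uniform signs. The *loud* cells $z_e^0,\bar z^3_{pe},z^4_{pe}$ have variance $1$, and the cells $b_p$ have variance $\mu$. All remaining cells are *quiet* and have variance $\nu$. With $K^0=0$, the problem is $\beta$-regular for $\beta=C/\nu$.

For $s\in\{\pm1\}^{\mathcal W}$ and $e=\{p,q\}$, put
$$\zeta_e=s_ps_q\sigma_{pe}\sigma_{qe},\qquad \operatorname{viol}(s)=|\{e:\zeta_e=-1\}|.$$
Given $K\in\mathbb K_d$, let $g_p$ be the closed-loop coefficient of $b_p(t)$ in $c_p(t+1)$. Let $s_p(K)$ be its sign, with $+1$ for zero. This sign is determined by the output of agent $p$ alone.

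**Lemma 4.** There are $\eta_0>0$ and $M_0$, depending only on $\Delta$, such that the following holds for $\eta\le\eta_0$. There is a number $J_1\le CN$ for which:

(i). For every $s$, some $K^s\in\mathbb K_{M_0}$ satisfies $J(K^s)\le J_1+4\eta^7\operatorname{viol}(s)+C\eta^8N$.

(ii). Every $K\in\mathbb K_d$ satisfies $J(K)\ge J_1+4\eta^7\operatorname{viol}(s(K))-C\eta^8N$.

### B. Impossibility Result

Let $\tau_p$ and $\omega_e$ be independent uniform signs, and set $\sigma_{pe}=\tau_p\omega_e$. Then $\operatorname{viol}(\tau)=0$. Finding a comparable sign vector from limited information forces a good partition to exist.

**Lemma 5.** Suppose each $s_p$ is a fixed function of the signs held by the agents in a fixed set $I_p\subseteq\mathcal W$, with $p\in I_p$ and $|I_p|\le k_0$. Then $\mathcal G_S$ has a partition into clusters of at most $C^{k_0}$ agents with
$$|\partial\mathcal P|\le C\big(N\,\mathbb E\operatorname{viol}(s)\big)^{1/2}.$$

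**Theorem 2.** Let $\mathscr F$ have degree at most $\Delta$ and not be hyperfinite. There exist $\beta$, $M$ and $\epsilon_0>0$ with the following property. For all $\Delta_L,T$ and every $(\Delta_L,T)$-scheme, there is a $\beta$-regular problem with $\mathcal G_S\in\mathscr F$ and $J_M^*<\infty$ on which
$$\mathbb EJ(K)\ge(1+\epsilon_0)J_M^*,\qquad \mathbf P\big(J(K)\ge(1+\epsilon_0)J_M^*\big)\ge\epsilon_0 .$$
This holds even if every agent is given its own model.

Since $J^*\le J_M^*$, the same failure occurs against $J^*$. Theorems 1(i) and 2 together answer Problem 1 for the uniformly stable benchmark.

**Corollary 1.** For a family $\mathscr F$ of sensing graphs of bounded degree, the following are equivalent.

(i). $\mathscr F$ is hyperfinite.

(ii). For all $\beta$, $M$ and $\epsilon>0$, there are $\Delta_L,T$ and a $(\Delta_L,T)$-scheme achieving $\mathbb EJ(K)\le(1+\epsilon)J_M^*$ on every $\beta$-regular problem with $\mathcal G_S\in\mathscr F$.

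Sparsity of the learning graph of [1] is therefore not necessary for near-optimal learning. The next statement shows that it does not even make near-optimal design tractable.

**Corollary 2.** For some fixed $\beta$ and $\epsilon_0>0$, it is NP-hard to compute $K\in\mathbb K_d$ with $J(K)\le(1+\epsilon_0)J^*$ for a known $\beta$-regular problem. This holds even when the learning graph of [1] has bounded degree.

## V. Conclusion

Hyperfiniteness of the sensing graph is exactly the condition under which a large network can match its best uniformly stable distributed gain using bounded local resources. Up to cubic growth, the network can match the global optimum itself.

We have not determined whether the unrestricted benchmark $J^*$ is attainable on every hyperfinite family. The upper bounds use decoupled dynamics and uncorrelated initial states. Their constants are large, and we make no claim about the practical efficiency of Algorithm 1.

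## VI. Appendix

### A. Analysis of the Tapered Gain

Let $n=\max_in_i$, and let $\Pi_j$ project onto the coordinates of agent $j$. The shift registers satisfy $E^\top E=I$, $E^\top S=0$, $\|S\|\le1$ and $S^n=0$.

Since $v(t)=E^\top\xi(t+1)$, the stage cost equals $\|Y_0\xi(t)+Y_1\xi(t+1)\|^2$. Here $Y_0,Y_1$ do not depend on $K$ and have norm at most $C$. The stage cost is also at least $\|\xi(t)\|^2/C$. The matrix $Z=\Omega\Sigma^{1/2}$ is block diagonal with $\|Z^{\pm1}\|\le C$, and
$$J^j(K)=\sum_{t\ge0}\big\|(Y_0F^t+Y_1F^{t+1})Z\Pi_j\big\|_F^2 . \tag{4}$$
Consequently,
$$a_j:=\sum_{t\ge0}\|F^t\Pi_j\|_F^2\ge1\quad\text{satisfies}\quad a_j/C\le J^j(K)\le Ca_j. \tag{5}$$

The matrix $S$ raises levels by one, and $E$ maps into level zero. Hence $DS=XSD$ and $DE=E$, and (2) gives $DF_\chi=XFD$. Using $E^\top D=E^\top$, we obtain
$$E^\top F_\chi^t=E^\top(XF)^tD.$$
Also $F_\chi=S+EE^\top F_\chi$, so $F_\chi^t=SF_\chi^{t-1}+EE^\top F_\chi^t$ for $t\ge1$. Iterating yields
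$$F_\chi^t=S^t+\sum_{0\le l<\min(t,n)}S^lEE^\top(XF)^{t-l}D. \tag{6}$$
This identity does not require $D$ to be invertible.

*Proof of Lemma 1:* Apply (6) with $\chi\equiv c$ and with $\chi\equiv1$. With $D$ corresponding to $c$,
$$F_c^t-c^tF^t=(1-c^t)S^t+\sum_{0\le l<\min(t,n)}S^lEE^\top F^{t-l}\big(c^{t-l}D-c^tI\big).$$
The last factor is diagonal. Each entry is a difference of two powers of $c$ whose nonnegative exponents differ by less than $n$, so its norm is at most $n(1-c)$. Therefore
$$\Big(\sum_t\|(F_c^t-c^tF^t)\Pi_j\|_F^2\Big)^{1/2}\le C(1-c)\sqrt{a_j}.$$
In (4) for $K(c)$, replace $F_c^t$ by $c^tF^t$ and $F_c^{t+1}$ by $c^tF^{t+1}$. The triangle inequality and $c^t\le1$ give
$$J^j(K(c))^{1/2}\le J^j(K)^{1/2}+C(1-c)\sqrt{a_j}.$$
The first claim follows from (5). The second follows from $F_0=S$. ∎

*Proof of Lemma 2:* Put $\Psi_t=(XF)^t$, $\Phi_t=F^tX^t$ and
$$\Theta_t=XF\Phi_{t-1}-\Phi_t=[X,F^t]X^{t-1}.$$
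Telescoping gives
$$\Psi_t-\Phi_t=\sum_{r=1}^t\Psi_{t-r}\Theta_r .$$
Let $|\Psi|$ denote either $\sum_{t\le t_0}\|\Psi_t\|$ or $(\sum_{t\le t_0}\|\Psi_t\|_F^2)^{1/2}$. In both norms the triangle inequality gives $|\Psi-\Phi|\le\theta|\Psi|$. Hence
$$|\Psi|\le2|\Phi|,\qquad|\Psi-\Phi|\le2\theta|\Phi|.$$
Let $t_0\to\infty$. The first norm, together with (6) and $\|X\|,\|D\|\le1$, proves (i) and stability.

For (ii), let $\tilde F_t$ be the right side of (6) with $\Psi$ replaced by $\Phi$. The second norm and (5) give
$$\Big(\sum_t\|F_\chi^t-\tilde F_t\|_F^2\Big)^{1/2}\le2n\theta\Big(\sum_ja_j\Big)^{1/2}\le C\theta J(K)^{1/2}.$$
Since $X\Pi_j=\chi_j\Pi_j$, formula (6) for the constant $\chi_j$ shows that $\tilde F_t\Pi_j=F_{\chi_j}^t\Pi_j$. Sum (4) over $j$ and apply the triangle inequality. ∎

In the next two proofs, $\mathcal V_0$ is the set of agents that sense an agent in another cluster. Then $|\mathcal V_0|\le|\partial\mathcal P|$, and $K(\chi)\in\mathbb K_{\mathcal P}$ whenever $\chi$ vanishes on $\mathcal V_0$. The distance to an empty or unreachable set is $+\infty$.

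*Proof of Proposition 1:* Let $K\in\mathbb K_M$, so that $\sum_t\|F^t\|\le M':=\beta^2M$. Put $r_0=\lceil2\Delta M'^3\rceil$ and
$$\chi_i=\min\{1,\operatorname{dist}(i,\mathcal V_0)/r_0\}.$$
The blocks of $[X,F]$ are $(\chi_i-\chi_j)F_{ij}$, with at most $\Delta$ nonzero blocks in each block row and column. Thus $\|[X,F]\|\le\Delta M'/r_0$. From
$$[X,F^t]=\sum_{a+b=t-1}F^a[X,F]F^b$$
we get $\theta\le\Delta M'^3/r_0\le1/2$. Lemma 2(i) gives $\sum_t\|F_\chi^t\|\le C$.

The matrix $F_\chi-F$ has norm at most $C$. Its nonzero rows belong to agents within distance $r_0$ of $\mathcal V_0$, so its rank is at most $C|\mathcal V_0|$. Hence $\|F_\chi-F\|_*\le C|\mathcal V_0|$. The identity
$$F_\chi^t-F^t=\sum_{a+b=t-1}F_\chi^a(F_\chi-F)F^b$$
then gives $\sum_t\|F_\chi^t-F^t\|_*\le C|\mathcal V_0|$.

Sum (4) over $j$, and apply
$$\big|\|U\|_F^2-\|U'\|_F^2\big|\le\|U-U'\|_*\|U+U'\|$$
at each time $t$. This yields $J(K(\chi))\le J(K)+C|\mathcal V_0|$. Take the infimum over $K$. ∎

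*Proof of Proposition 2:* Let $K$ attain $J^*$. By (5), $\sum_ja_j\le CN$.

*Step 1: A metric adapted to $K$.* Put $\lambda=1-\epsilon$ and
$$w_i=\max_j\lambda^{\operatorname{dist}(i,j)/2}\sqrt{a_j}\ge1.$$
For each $j$, the growth bound gives
$$\sum_i\lambda^{\operatorname{dist}(i,j)}=\epsilon\sum_{r\ge0}\lambda^r\,|\{i:\operatorname{dist}(i,j)\le r\}|\le C\epsilon^{-3}.$$
Bounding the maximum in $w_i^2$ by a sum, we obtain
$$\sum_iw_i^2\le C\epsilon^{-3}N. \tag{7}$$
Give each undirected edge $\{i,j\}$ the length $1/\min(w_i,w_j)$. Let $\rho(i)$ be the resulting distance from $i$ to $\mathcal V_0$.

Let $\vartheta>0$ be chosen in Step 2, and put $m=\lceil1/\epsilon\rceil$. The layers
$$\mathcal L_l=\{i:l<\vartheta\rho(i)<l+1\},\qquad 0\le l<m,$$
are disjoint. Choose $l$ with $\sum_{j\in\mathcal L_l}a_j\le C\epsilon N$, and set
$$\chi_i=\lambda\min\{1,\max\{0,\vartheta\rho(i)-l\}\}.$$
This function vanishes on $\mathcal V_0$. Outside $\mathcal L_l$ it takes only the values $0$ and $\lambda$.

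*Step 2: The taper is slow enough.* Suppose $\operatorname{dist}(i,j)\le t$. Every vertex $v$ on a shortest unweighted path from $j$ to $i$ has $w_v\ge\lambda^{t/2}\sqrt{a_j}$. Therefore
$$|\chi_i-\chi_j|\le\vartheta t\lambda^{-t/2}/\sqrt{a_j}.$$
The $(i,j)$ block of $F^t$ vanishes when $\operatorname{dist}(i,j)>t$, and $\|F^t\Pi_j\|_F\le\sqrt{a_j}$. It follows that
$$\|[X,F^t]\Pi_j\|_F\le\vartheta t\lambda^{-t/2}.$$
Each block row of $[X,F^t]$ has at most $\Gamma t^3$ nonzero blocks. Cauchy–Schwarz in each block row gives
$$\|[X,F^t]\|\le(\Gamma t^3)^{1/2}\max_j\|[X,F^t]\Pi_j\|_F .$$
Since $\|X\|\le\lambda$ and $\lambda\ge1/2$,
$$\theta\le C\vartheta\sum_{t\ge1}t^{5/2}\lambda^{t/2}\le C\vartheta\epsilon^{-7/2}.$$
Choose $\vartheta=\epsilon^{9/2}/C$ so that $\theta\le\epsilon$. Every agent with $\chi_i=0$ then has
$$\rho(i)<m/\vartheta\le C\epsilon^{-11/2}. \tag{8}$$

*Step 3: Few agents have $\chi_i=0$.* Fix an integer $r_0\ge2$ and take $\delta\le\epsilon/(\Gamma r_0^3)$. At most $\epsilon N$ agents are within unweighted distance $r_0$ of $\mathcal V_0$.

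Let $i$ be any other agent. For each $1\le r\le r_0$, a path from $i$ to $\mathcal V_0$ has a first vertex $v_r$ at unweighted distance $r$ from $i$. These vertices are entered through distinct edges, so the weighted length of the path is at least $\sum_r1/w_{v_r}$.

Put $\alpha=0$ if $d<3$, and $\alpha=3$ if $d=3$. Define
$$\Xi=\sum_{r=1}^{r_0}r^{-\alpha/3},\qquad f_i=\sum_{v:\,1\le\operatorname{dist}(i,v)\le r_0}\frac{w_v^2}{\operatorname{dist}(i,v)^\alpha}.$$
Hölder's inequality gives
$$\Xi=\sum_r\big(w_{v_r}^{-1}\big)^{2/3}\big(w_{v_r}^2r^{-\alpha}\big)^{1/3}\le\Big(\sum_rw_{v_r}^{-1}\Big)^{2/3}f_i^{1/3}.$$
Thus either $\rho(i)=\infty$ or $\rho(i)\ge\Xi^{3/2}f_i^{-1/2}$.

Exchanging the order of summation gives $\sum_if_i\le\Upsilon\sum_vw_v^2$. For $d<3$ we may take $\Upsilon=\Gamma r_0^d$. For $d=3$ we may take $\Upsilon=4\Gamma\Xi$, because summation by parts bounds the inner sum by
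$$\Gamma+\sum_{r<r_0}\Gamma r^3\big(r^{-3}-(r+1)^{-3}\big)\le4\Gamma\Xi.$$
By (7) and Markov's inequality, $f_i\le C\Upsilon\epsilon^{-4}$ for all but $\epsilon N$ agents. Hence all but $2\epsilon N$ agents satisfy
$$\rho(i)\ge\begin{cases}\epsilon^2r_0^{(3-d)/2}/C,&d<3,\\[2pt] \epsilon^2(\log r_0)/C,&d=3.\end{cases}$$
Choose $r_0=\lceil C\epsilon^{-15/(3-d)}\rceil$ or $r_0=\lceil\exp(C\epsilon^{-15/2})\rceil$, respectively, with $C$ large. These agents then violate (8). So at most $2\epsilon N$ agents have $\chi_i=0$, and $\delta$ can be taken as stated.

*Step 4: The cost.* Apply Lemma 1 separately to the agents with $\chi_j=\lambda$, those in $\mathcal L_l$, and those with $\chi_j=0$. This gives
$$\sum_jJ^j(K(\chi_j))\le(1+C\epsilon)J^*+C\epsilon N.$$
Lemma 2(ii), with $\theta\le\epsilon$ and $N\le\beta^2J^*$, finishes the proof. ∎

### B. Analysis of the Learning Algorithm

*Proof of Lemma 3:* Fix a cluster and omit its subscript from matrices. It has at most $Ck$ free gain entries, so there are at most $(Ck/\epsilon)^{Ck}$ candidates. This gives the bound on the number of steps.

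For a candidate $K$, put $A_K=A-BK$ and
$$P_t=\sum_{r<t}(A_K^r)^\top(Q+K^\top RK)A_K^r.$$
Then $\hat J=\operatorname{tr}(P_{T_J}\hat\Sigma)$.

*Accepted candidates are stabilizing.* Acceptance implies $\operatorname{tr}P_{T_J}\le6\beta^2|\mathcal C|$, and hence $\sum_{t<T_J}\|A_K^t\|_F^2\le6\beta^3k$. Some $t<T_J$ therefore has $\|A_K^t\|_F^2\le\epsilon/\beta^2<1$. Necessarily $t\ge1$, so $A_K$ is Schur stable. Moreover $A_K^t\Sigma(A_K^t)^\top\preceq\epsilon\Sigma$. Splitting the cost at time $t$ gives $J_{\mathcal C}(K)\le\operatorname{tr}(P_t\Sigma)+\epsilon J_{\mathcal C}(K)$. Thus
$$J_{\mathcal C}(K)\le\frac{\operatorname{tr}(P_{T_J}\Sigma)}{1-\epsilon}\le12\beta^3|\mathcal C|. \tag{9}$$

*Some candidate is near-optimal.* Let $K_*$ minimize $J_{\mathcal C}$, with value $J_{\mathcal C}^*\le\beta|\mathcal C|$. Let $P$ solve
$$P=Q+K_*^\top RK_*+A_{K_*}^\top PA_{K_*}.$$
Then $\|K_*\|_F^2\le\beta^3k$ and $\|P\|\le\beta^2k$. Rounding entries toward zero gives a candidate $K'$ with $\|K'-K_*\|\le Ch\sqrt k$. Assumption 1C bounds $\|A\|$ and $\|B\|$, so for $C_1$ large,
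$$Q+K'^\top RK'+A_{K'}^\top PA_{K'}\preceq P+Chk^2I\preceq P+\epsilon Q.$$
Hence $(1-\epsilon)(Q+K'^\top RK')+A_{K'}^\top PA_{K'}\preceq P$. Iterating gives $J_{\mathcal C}(K')\le J^*_{\mathcal C}/(1-\epsilon)$.

*The selection is near-optimal.* Apply Hoeffding's inequality to each entry of $\hat\Sigma$ with tolerance $\epsilon/(\beta^2k)$, and take a union bound over this cluster's candidates. With probability at least $1-\epsilon$, all of them satisfy
$$(1-\epsilon)\Sigma\preceq\hat\Sigma\preceq(1+\epsilon)\Sigma.$$
On this event $K'$ has $\hat J\le\frac{1+\epsilon}{1-\epsilon}J^*_{\mathcal C}\le3\beta|\mathcal C|$ and is accepted. By (9), the output then costs at most $(1+\epsilon)(1-\epsilon)^{-3}J^*_{\mathcal C}$. Off this event it costs at most $12\beta^3|\mathcal C|\le CJ^*_{\mathcal C}$. Take expectations and sum using (3). ∎

*Proof of Theorem 1:* Part (i) follows from Proposition 1, Lemma 3 and $N\le\beta^2J_M^*$, after dividing $\epsilon$ by a constant.

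For (ii), we construct a partition for the $\delta$ of Proposition 2. In the graph induced by the unassigned agents, choose a vertex and let $\mathcal B_r$ be its ball of radius $r$. Take the least $r\ge0$ with
$$|\mathcal B_{r+1}|\le\big(1+\delta/(2\Delta)\big)|\mathcal B_r|.$$
Make $\mathcal B_r$ a cluster, and repeat. Each new cluster cuts at most $\delta|\mathcal B_r|$ further sensing edges, so $|\partial\mathcal P|\le\delta N$. If $r\ge1$, minimality gives $(1+\delta/(2\Delta))^r\le\Gamma r^3$. Hence $r\le C\delta^{-1}\log(2/\delta)$, and all clusters have at most $C\delta^{-4}$ agents. Apply Proposition 2 and Lemma 3, again dividing $\epsilon$ by a constant. ∎

### C. Analysis of the Lower Bound

*Proof of Lemma 4:* Since $\Sigma$ is diagonal, the cost is the sum of the costs of unit impulses in the individual cells, weighted by their variances. Let $m_H$ be the number of edges of $H$, and put
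$$J_0=\operatorname{tr}(Q\Sigma)+\sum_p\deg(p)^2,\qquad J_1=J_0+\mu(4-2\eta)m_H.$$
Then
$$J_0+\mu\sum_e(4-2\eta\zeta_e)=J_1+4\eta^7\operatorname{viol}(s). \tag{10}$$

(i). Define $K^s$ by $y_i(t+1)=z^0_e(t+1)=0$ and
$$
\begin{aligned}
z^l_{pe}(t+1)&=z^{l-1}_{pe}(t),\qquad 1\le l\le4,\\
b_p(t+1)&=s_p\sum_{e=\{p,q\}}\sigma_{qe}z^3_{pe}(t),\\
c_p(t+1)&=s_pb_p(t).
\end{aligned}
$$
This gain is distributed. It and its closed-loop matrix have norm at most $C$, and the sixth power of the closed-loop matrix vanishes. Hence $K^s\in\mathbb K_{M_0}$ for some $M_0$ depending only on $\Delta$.

The state cost at time zero is $\operatorname{tr}(Q\Sigma)$. Beyond it, the weights $\nu I$ and the quiet impulses contribute at most $C\nu N$. The other impulses contribute to $q_1+q_2+q_3$ at times $t\ge1$ as follows.

- An impulse in $z_e^0$, with $e=\{p,q\}$, keeps $q_1=q_2=0$. It produces $b_p(4)=s_p\sigma_{qe}$ and $b_q(4)=s_q\sigma_{pe}$, and costs $\mu(2-2\eta\zeta_e)$.
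- An impulse in $z^4_{qe}$, with $e=\{p,q\}$, costs $\deg(p)$. These costs sum to $\sum_p\deg(p)^2$.
- An impulse in $\bar z^3_{pe}$ costs nothing.
- An impulse in $b_p$ has weighted cost $\mu\deg(p)$. These costs sum to $2\mu m_H$.

Adding the contributions and using (10) proves (i).

(ii). Write $c_p(t+1)=\kappa_p^\top x(t)$ under $K$. The vector $\kappa_p$ has at most $C$ nonzero entries. It vanishes on all cells of the other agents of $\mathcal W$. Therefore
$$\mathbb E\,q_2(x(1))=\sum_p\deg(p)\big(\kappa_p^\top\Sigma\kappa_p+\deg(p)\big).$$
For $e=\{p,q\}$, let $x(t)$ now be the trajectory under $K$ from a unit impulse in $z_e^0$. Put
$$W_e=\kappa_p^\top\Sigma\kappa_p+\kappa_q^\top\Sigma\kappa_q+\sum_{t=1}^4q_1(x(t))+q_2(x(4))+q_2(x(5))+q_3(x(4)).$$
No term of the cost is counted twice, and all omitted terms are nonnegative. Thus $J(K)\ge J_0+\sum_eW_e$. By (10), it suffices to prove, for $s=s(K)$, that
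$$W_e\ge\mu(4-2\eta\zeta_e-C\eta^2). \tag{11}$$
This is immediate if $W_e\ge5\mu$, so assume $W_e<5\mu$.

Every residual in $q_1$ at times $1,\dots,4$ is then at most $\sqrt{5\mu}$ in magnitude. By induction on $t\le4$, each $y$-, $z$- and $\bar z$-cell differs by at most $t\sqrt{5\mu}$ from its value under $K^s$. At time $4$, the only such cells that are nonzero under $K^s$ are $z^4_{pe},z^4_{qe},\bar z^3_{pe},\bar z^3_{qe}$. They equal $1$, and all four are loud. Since $\sqrt\mu=\eta^3$, the two $q_2$ terms give
$$c_p(4)=O(\eta^3),\qquad c_p(5)=\sigma_{qe}+O(\eta^3).$$

Now expand $c_p(5)=\kappa_p^\top x(4)$ and use $\kappa_p^\top\Sigma\kappa_p<5\mu$. A loud cell has coefficient $O(\eta^3)$ and value $O(1)$. A quiet cell sensed by $p$ has coefficient $O(1/\eta)$ and value $O(\eta^3)$, since the only $c$-cell that $p$ senses is $c_p$. The only other sensed cell is $b_p$. Writing $b_p=b_p(4)$, and arguing in the same way for $q$, we obtain
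$$g_pb_p=\sigma_{qe}+O(\eta^2),\qquad g_qb_q=\sigma_{pe}+O(\eta^2). \tag{12}$$
For small $\eta$, the sign of $b_pb_q$ is therefore $\zeta_e$.

Let $b'=(b_p,b_q)$, and let $b''$ collect the other $b$-cells at time $4$. The adjacency matrix of $H$ has norm at most $\Delta_H$, so
$$
\begin{aligned}
q_3(x(4))/\mu&\ge\|b'\|^2-2\eta b_pb_q-2\eta\Delta_H\|b'\|\|b''\|+\tfrac12\|b''\|^2\\
&\ge(1-2\eta^2\Delta_H^2)\|b'\|^2-2\eta b_pb_q .
\end{aligned}
$$
Also $\kappa_p^\top\Sigma\kappa_p\ge\mu g_p^2$, and likewise for $q$. For small $\eta$, the arithmetic–geometric mean inequality and (12) give
$$
\begin{aligned}
W_e/\mu&\ge2|g_pg_q|+2(1-\eta\zeta_e-C\eta^2)|b_pb_q|\\
&\ge4\big((1-\eta\zeta_e-C\eta^2)\,|g_pb_p|\,|g_qb_q|\big)^{1/2}\\
&\ge4-2\eta\zeta_e-C\eta^2 .
\end{aligned}
$$
This proves (11). ∎

*Proof of Lemma 5:* Put $\phi_p=\tau_ps_p$, so that $\zeta_e=\phi_p\phi_q$. The function $\phi_p$ takes values $\pm1$ and depends on at most $k_0(1+\Delta_H)$ of the independent signs $\tau,\omega$. Let $\hat\phi_p(U)$ be its Fourier–Walsh coefficient at a set $U$ of these variables. By Parseval's identity, $\psi_p(U)=\hat\phi_p(U)^2$ is a probability distribution.

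Let $I_p'$ be the component of $p$ in the subgraph of $H$ induced by $I_p$. Flip $\tau_q$ for all $q\in I_p'$, and flip $\omega_e$ for all edges meeting $I_p'$. For $q\in I_p'$, both factors of each $\sigma_{qe}$ flip. For $q\in I_p\setminus I_p'$, neither does. Thus $s_p$ is unchanged and $\phi_p$ changes sign.

Consequently every $U$ with $\psi_p(U)>0$ contains a flipped variable. That variable belongs to a vertex within $H$-distance $k_0$ of $p$, or to an edge at such a vertex. Also $|U|\le k_0(1+\Delta_H)$. A given $U$ therefore lies in the support of at most $2k_0(1+\Delta_H)^{k_0+1}$ of the distributions $\psi_p$.

For $e=\{p,q\}$, Cauchy–Schwarz and Parseval give
$$\|\psi_p-\psi_q\|_1\le\|\phi_p-\phi_q\|_{L^2}\|\phi_p+\phi_q\|_{L^2}\le4\,\mathbf P(\zeta_e=-1)^{1/2}.$$
We couple the distributions by correlated sampling [24]. Draw an independent sequence of pairs $(U,r)$, with $U$ a uniform set of variables and $r$ uniform on $[0,1]$. Let $U_p$ be the first set drawn with $r<\psi_p(U)$. Then $U_p$ has law $\psi_p$, and
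$$\mathbf P(U_p\ne U_q)\le1-\frac{\sum_U\min\{\psi_p(U),\psi_q(U)\}}{\sum_U\max\{\psi_p(U),\psi_q(U)\}}\le\|\psi_p-\psi_q\|_1 .$$
Group the vertices of $H$ by the value of $U_p$. By Cauchy–Schwarz over the edges, some realization cuts at most $4(m_H\,\mathbb E\operatorname{viol}(s))^{1/2}$ edges of $H$.

Pull this partition back by $\pi$. Each fiber of $\pi$ has at most $C$ agents, and each edge of $H$ accounts for at most $C$ sensing edges. Since $m_H\le CN$, both claims follow. ∎

*Proof of Theorem 2:* Choose $\delta>0$ with $k_{\mathscr F}(\delta)=\infty$. Given $\Delta_L$ and $T$, put
$$k_0=\big((1+\Delta)(1+\Delta_L)\big)^T.$$
Choose $\mathcal G_S\in\mathscr F$ such that every partition with the cluster size in Lemma 5 cuts more than $\delta N$ edges. Use the problem of Section IV-A with $\sigma_{pe}=\tau_p\omega_e$. Its public data do not depend on these signs.

Condition on all randomness of the scheme and on all sampled initial states. These are independent of $\tau$ and $\omega$. Initially, the state and memory of an agent depend on at most its own model. Since the dynamics are decoupled, one step passes information across at most one sensing edge and one learning edge. The output of each agent thus depends only on the models in a fixed set of at most $k_0$ agents, which includes itself.

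Lemma 5 now gives $\mathbb E\operatorname{viol}(s(K))\ge2\alpha N$, where $\alpha=\delta^2/C$. This remains true after removing the conditioning. Since $\operatorname{viol}\le m_H\le CN$,
$$\mathbf P\big(\operatorname{viol}(s(K))\ge\alpha N\big)\ge\alpha/C. \tag{13}$$
Fix values of $\tau,\omega$ for which (13) holds over the remaining randomness. For this instance, $\mathbb E\operatorname{viol}(s(K))\ge\alpha^2N/C$.

Take $M=M_0$. Since $\operatorname{viol}(\tau)=0$, Lemma 4 gives $J_M^*\le CN$ and, for every output $K$,
$$J(K)-J_M^*\ge\eta^7\big(4\operatorname{viol}(s(K))-C\eta N\big).$$
Choose $\eta\le\eta_0$ to be a sufficiently small multiple of $\alpha^2$. Both conclusions then hold for some $\epsilon_0>0$. The numbers $\eta$, $\beta$, $M$ and $\epsilon_0$ depend only on $\Delta$ and $\delta$, and not on $\Delta_L$ or $T$. ∎

*Proof of Corollary 2:* Approximating maximum cut on cubic graphs within some fixed factor is NP-hard [25]. Given a cubic graph $H$, create one agent for each vertex. Create also an agent $o_e$ for each edge $e$, sensed by the two ends of $e$. Taking $\mathcal W$ to be the vertex set of $H$ in Section IV-A recovers $H$.

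Choose the signs so that $\sigma_{pe}\sigma_{qe}=-1$ on every edge. Then $\operatorname{viol}(s)$ counts uncut edges. By Lemma 4, a gain with $J(K)\le(1+\epsilon_0)J^*$ yields a cut within $C(\eta+\epsilon_0\eta^{-7})N$ of the maximum. The maximum cut is at least $3N/10$. Choosing a small rational $\eta$, and then $\epsilon_0$, proves hardness.

In these instances each agent reaches at most three agents in $\mathcal G_S$ and is reached by at most four. The cost graph has bounded degree. Hence the learning graph of [1] has bounded degree. ∎

## References

[1] G. Jing, H. Bai, J. George, A. Chakrabortty and P. K. Sharma, "Asynchronous distributed reinforcement learning for LQR control via zeroth-order block coordinate descent," arXiv:2107.12416, 2021.

[2] M. Fazel, R. Ge, S. Kakade and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

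[3] H. Feng and J. Lavaei, "On the exponential number of connected components for the feasible set of optimal decentralized control problems," *American Control Conference*, 2019.

[4] Y. Li, Y. Tang, R. Zhang and N. Li, "Distributed reinforcement learning for decentralized linear quadratic control: A derivative-free policy optimization approach," *IEEE Trans. Autom. Control*, 2022.

[5] L. Furieri, Y. Zheng and M. Kamgarpour, "Learning the globally optimal distributed LQ regulator," *L4DC*, 2020.

[6] S. P. Q. Syed and H. Bai, "Exploiting inter-agent coupling information for efficient reinforcement learning of cooperative LQR," arXiv:2504.20927, 2025.

[7] J. Olsson, R. Zhang, E. Tegling and N. Li, "Scalable reinforcement learning for linear-quadratic control of networks," arXiv:2401.16183, 2024.

[8] G. Qu, A. Wierman and N. Li, "Scalable reinforcement learning of localized policies for multi-agent networked systems," *L4DC*, 2020.

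[9] S. Shin, Y. Lin, G. Qu, A. Wierman and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.*, 2023.

[10] R. Zhang, W. Li and N. Li, "On the optimal control of network LQR with spatially-exponential decaying structure," arXiv:2209.14376, 2022.

[11] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[12] Y. Liu, G. Jing and L. Wang, "Action-dependent policies for multi-agent linear quadratic regulation," arXiv:2611.24056, 2026.

[13] C. Langbort and J.-C. Delvenne, "Distributed design methods for linear quadratic control and their limitations," *IEEE Trans. Autom. Control*, 2010.

[14] F. Farokhi, C. Langbort and K. H. Johansson, "Optimal structured static state-feedback control design with limited model information for fully-actuated systems," *Automatica*, 2013.

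[15] R. J. Lipton and R. E. Tarjan, "Applications of a planar separator theorem," *SIAM J. Comput.*, 1980.

[16] G. Elek, "The combinatorial cost," *L'Enseignement Mathématique*, 2007.

[17] A. Hassidim, J. A. Kelner, H. N. Nguyen and K. Onak, "Local graph partitions for approximation and testing," *FOCS*, 2009.

[18] T. Hutchcroft, O. Rospuskova and O. Tamuz, "Local coordination and the geometry of social networks," arXiv:2602.12571, 2026.

[19] R. Peretz and D. Kraizberg, "Entropy bounds for local coordination and graph amenability," arXiv:2606.01963, 2026.

[20] J. Bu, A. Mesbahi and M. Mesbahi, "On topological and metrical properties of stabilizing feedback gains: The MIMO case," arXiv preprint, 2019.

[21] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, 1970.

[22] J. Bu, A. Mesbahi, M. Fazel and M. Mesbahi, "LQR through the lens of first order methods: Discrete-time case," arXiv:1907.08921, 2019.

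[23] V. Chvátal and L. Lovász, "Every directed graph has a semi-kernel," *Hypergraph Seminar*, Lecture Notes in Mathematics 411, 1974.

[24] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, 2002.

[25] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoretical Computer Science*, 2000.
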